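# A Short Proof of the Stability Bounds for Decentralized Minibatch Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Wang and Chen (2024) bounds the $\ell_1$ and $\ell_2$ on-average stability of Decentralized Minibatch SGD (DM-SGD) by its training errors, for non-negative convex smooth losses. We derive both bounds from one scalar inequality, without matrix powers, consensus estimates or a separate second-moment analysis. The theorem is false if read literally, so we prove a corrected statement: the displacement is averaged over all workers, and each local risk is evaluated at its own worker's model. With these conventions, the $\ell_1$ bound holds with its original constant and hypotheses. The $\ell_2$ bound holds with half its original constant on every incomplete graph, and we find the exact spectral threshold below which it can fail. Counterexamples justify each correction.

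## Introduction

In DM-SGD, each of $m$ workers holds $n$ samples, takes gradient steps on minibatches of size $b$, and averages its model with those of its neighbors (Lian et al. 2017). Its generalization error can be controlled by measuring how far the models move when one sample is replaced (Bousquet and Elisseeff 2002; Lei and Ying 2020).

Theorem 1 of Wang and Chen (2024) bounds the first two moments of this displacement. For non-negative, convex, $\beta$-smooth losses, step sizes $\eta_t\le 2/\beta$ and any $p>0$, it asserts

$$\epsilon_1\le \frac{2\sqrt{2\beta}}{mn}\sum_{t=1}^T\eta_t\sqrt{R_t},\tag{A}$$

$$\epsilon_2^2\le\Big(1+\frac1p\Big)\frac{8\beta\lambda^2(n+b-1)}{n^2b}\sum_{t=1}^T\eta_t^2(1+p)^{T-t}R_t.\tag{B}$$

Here $R_t$ is the expected training error at time $t$, and $\lambda$ is the second largest eigenvalue modulus of the mixing matrix.

This statement needs repair. Under exact averaging $\lambda=0$, and (B) would say that the output does not depend on the data. The statement also uses one index for both the perturbed and the observed worker, and does not say at which model the training error is evaluated.

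**Questions**

*In what form are (A) and (B) true? Can one elementary argument prove both?*

### Contributions

- **One short proof of both bounds.** We compare DM-SGD with a run that ignores one sample, using a single norm on the whole network. The distance between the runs telescopes, and its first two moments give (A) and a sharp form of (B). No Lipschitz condition or smaller step size is needed (Theorem 1).
- **The limits of the original statement.** We disprove (B) for very small $\lambda$, and (A) under the other readings described below (Proposition 1). We also give bounds that do hold under those readings (Propositions 2 and 3).

## Related Work

We review decentralized methods first, and then the stability techniques used here. Table 1 compares the arguments.

### Decentralized and Distributed Learning

Richards and Rebeschini (2020) and Le Bars et al. (2024) prove graph-independent first-moment bounds for decentralized SGD with Lipschitz losses. They unroll a system of $m$ recursions into powers of the mixing matrix. The observation that double stochasticity removes the dependence on the graph comes from these works.

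Without Lipschitz continuity, Taheri and Thrampoulidis (2023) control a consensus error, and Zeng and Lei (2025) use an error decomposition and a neighboring-consensus error. Recent extensions to high-probability bounds (Wang et al. 2026) and directed graphs (Liang et al. 2026) assume Lipschitz losses.

### Stability and Generalization

Hardt, Recht, and Singer (2016) base the stability of SGD on the non-expansiveness of gradient steps. Lei and Ying (2020) bring in training errors through self-bounding (Srebro, Sridharan, and Tewari 2010). Their $\ell_2$ analysis uses a recursion for squared distances, which produces weights like those in (B).

Two works supply ideas that we use directly. Schliserman and Koren (2022) replace one loss by zero and telescope along each trajectory, on a single machine; see also Feldman and Vondrák (2019) for pathwise bounds. Lei, Sun, and Liu (2023) describe minibatches by binomial counts, and treat the second moment by an expectation-variance decomposition.

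According to their Remark 3, Wang and Chen combine binomial counts with the technique of Le Bars et al. Their supplement was not available to us, so our comparison with their proof rests on that description.

| Reference | Setting | Analysis tool |
|---|---|---|
| Lei and Ying (2020) | SGD | Separate recursions for $\ell_1$ and $\ell_2$ |
| Schliserman and Koren (2022) | GD, SGD | Deletion of a sample, telescoping |
| Lei, Sun, and Liu (2023) | Minibatch SGD | Binomial counts, expectation-variance decomposition |
| Le Bars et al. (2024) | Decentralized SGD, $\ell_1$ | Coupled recursions, matrix powers |
| Zeng and Lei (2025) | Decentralized SGD | Neighboring-consensus error |
| Wang and Chen (2024) | DM-SGD | Isolation of the mixing matrix, binomial counts |
| This paper | DM-SGD | One scalar inequality for both $\ell_1$ and $\ell_2$ |

Table 1: Stability arguments for convex smooth losses.

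## Preliminaries

### Distributed Learning

Let $m\ge2$, and let $S=(Z_{ki})_{k\in[m],i\in[n]}$ be an i.i.d. sample. For $w\in\mathbb R^d$, put

$$R_{S_k}(w)=\frac1n\sum_{i=1}^n\ell(w;Z_{ki}),\qquad R_S(w)=\frac1m\sum_{k=1}^mR_{S_k}(w).$$

We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$.

**Definition 1.** *(Mixing matrix) A mixing matrix $W\in\mathbb R^{m\times m}$ is symmetric and doubly stochastic. With $\Pi=\mathbf 1\mathbf 1^\top/m$, its second largest eigenvalue modulus is $\lambda=\|W-\Pi\|_{\rm op}$. Its graph is incomplete if $W_{jk}=0$ for some $j\ne k$.*

### Decentralized Minibatch SGD

A network state is a tuple $\mathbf x=(x_1,\dots,x_m)$ of vectors in $\mathbb R^d$. Its mean is $\bar x$, and $(W\mathbf x)_j=\sum_kW_{jk}x_k$.

All workers start at a fixed point $w^1$. At time $t$, worker $j$ draws $b$ indices uniformly from $[n]$, independently of each other and of everything else. Let $f_{t,j}$ be the average of the $b$ corresponding local losses. With deterministic step sizes, DM-SGD is

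$$\mathbf w^{t+1}=WG_t(\mathbf w^t),\qquad G_t(\mathbf x)_j=x_j-\eta_t\nabla f_{t,j}(x_j).$$

This combines equations (4) and (6) of Wang and Chen. The training error $R_t$ has two natural readings:

$$R_t^{\rm loc}=\mathbb E\Big[\frac1m\sum_{k=1}^mR_{S_k}(w_k^t)\Big],\qquad R_t^{\rm avg}=\mathbb E\big[R_S(\bar w^t)\big].$$

### Algorithmic Stability

**Definition 2.** *(On-average stability) Let $(J,K,I)$ be uniform on $[m]\times[m]\times[n]$ and independent of everything else. Let $\tilde{\mathbf w}^t$ be the run with the same minibatch indices in which $Z_{KI}$ is replaced by an independent copy $\tilde Z_{KI}$. Put $\boldsymbol\delta=\mathbf w^{T+1}-\tilde{\mathbf w}^{T+1}$. For $q\in\{1,2\}$, define*

$$\epsilon_q=\|\delta_J\|_{L^q},\qquad \epsilon_q^{\rm avg}=\|\bar\delta\|_{L^q},\qquad \epsilon_q^{\rm own}=\|\delta_K\|_{L^q}.$$

By Jensen's inequality, $\epsilon_q^{\rm avg}\le\epsilon_q$. A bound on $\epsilon_q$ therefore covers the averaged output, which is what the generalization analysis requires. The quantity $\epsilon_q^{\rm own}$ results from reading Wang and Chen's repeated index literally.

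## Main Results

We keep the hypotheses of the original theorem.

**Assumption 1.** *For every $z$, the function $\ell(\cdot;z)$ is non-negative, convex and $\beta$-smooth on $\mathbb R^d$. The step sizes satisfy $0<\eta_t\le2/\beta$.*

Throughout, we abbreviate

$$\Sigma=\sum_{t=1}^T\eta_t\sqrt{R_t^{\rm loc}},\qquad \nu=\frac{n+b-1}{n^2b},\qquad \kappa^2=\frac{1+(m-1)\lambda^2}{m^2}.$$

### Convex Case

The following theorem is proved in *Supplementary Material B*.

**Theorem 1.** *(Stability bounds) Under Assumption 1, for every mixing matrix and every $p>0$,*

$$\epsilon_1\le\frac{2\sqrt{2\beta}}{mn}\,\Sigma$$

*and*

$$\epsilon_2^2\le4\beta\kappa^2\nu\,\Sigma^2\le\Big(1+\frac1p\Big)4\beta\kappa^2\nu\sum_{t=1}^T\eta_t^2(1+p)^{T-t}R_t^{\rm loc}.\tag{1}$$

*Thus, with $R_t=R_t^{\rm loc}$, inequality (A) always holds, and (B) holds whenever $\lambda^2\ge1/(2m^2-m+1)$. On every incomplete graph, (B) holds with $4$ in place of $8$.*

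**Remark 1.** Once a sample is deleted, a whole round of DM-SGD, communication included, is a non-expansive map of the network state. Restoring the sample adds one term per round. There is then no need to follow a perturbation through the graph or to distinguish cases according to the minibatch. Since we sum over time before taking moments, the same calculation handles $q=1$ and $q=2$. The parameter $p$ enters only through a final use of Cauchy–Schwarz.

### Sharpness

The next result accounts for each difference between Theorem 1 and the original statement. Its proof is in *Supplementary Material C*.

**Proposition 1.** *There are instances satisfying Assumption 1, with $\lambda<1$, that have the following properties.*

1. *For any given $m,n,b$ and $\lambda\in[0,1)$, the first inequality in (1) is an equality. If $\lambda^2<1/(2m^2-m+1)$, then (B) fails for large $p$. If $\lambda=0$, it fails for every $p$, all three stability measures and both training errors.*
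2. *For any given $W$ with $\lambda<1$ and $\operatorname{tr}W>2$, (A) fails for $\epsilon_1^{\rm own}$ with either training error.*
3. *With $R_t=R_t^{\rm avg}$, (A) fails for $\epsilon_1^{\rm avg}$, and hence for $\epsilon_1$.*

**Remark 2.** Three stability measures and two training errors give six readings of (A). Theorem 1 proves two of them, and Proposition 1 disproves the other four. Part 2 already applies to a ring of seven workers with weights $1/3$.

## Extensions

These results are not needed for Theorem 1. They are proved in *Supplementary Material D*. The first follows by changing the norm in the main proof.

**Proposition 2.** *(Other stability measures) Under Assumption 1, let $c^{\rm avg}=1/m$ and $c^{\rm own}=(1+(m-1)\lambda)/m$. For $\ast\in\{{\rm avg},{\rm own}\}$,*

$$\epsilon_1^\ast\le\frac{2\sqrt{2\beta}\,c^\ast}{n}\Sigma,\qquad(\epsilon_2^\ast)^2\le4\beta(c^\ast)^2\nu\,\Sigma^2.$$

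*In particular, (B) holds for $\epsilon_2^\ast$ with $R_t=R_t^{\rm loc}$ whenever $c^\ast\le\sqrt2\lambda$. For both measures, $\lambda\ge3/m$ suffices.*

Wang and Chen's excess risk bound (their Theorem 2) concerns the averaged model, with decreasing step sizes at most $1/(2\beta)$. In that regime, (B) also holds with the risk of the averaged model.

**Proposition 3.** *(Risk of the averaged model) Suppose that Assumption 1 holds, the graph is incomplete, and $1/(2\beta)\ge\eta_1\ge\dots\ge\eta_T$. Then (B) holds for $\epsilon_2$ with $R_t=R_t^{\rm avg}$.*

The decomposition of Lei, Sun, and Liu (2023) gives a better dependence on $T$ than (B) claims. It can be appended to our proof.

**Proposition 4.** *Under Assumption 1,*

$$\epsilon_2\le2\kappa\sqrt\beta\,\bigg[\frac\Sigma n+\Big(\frac1{nb}\sum_{t=1}^T\eta_t^2R_t^{\rm loc}\Big)^{1/2}\bigg].$$

## Conclusion

Both convex stability bounds for DM-SGD are moments of one telescoping inequality. The original theorem cannot hold literally. Once its notation is fixed, (A) holds in full and (B) holds for exactly the range of $(m,\lambda)$ given in Theorem 1. We have not examined Wang and Chen's strongly convex, nonconvex or zeroth-order results.

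## Supplementary Material

### A. Standard Facts

**Lemma 1.** *(Srebro, Sridharan, and Tewari 2010; Hardt, Recht, and Singer 2016) Let $f\ge0$ be convex and $\beta$-smooth on $\mathbb R^d$. Then $\|\nabla f\|^2\le2\beta f$, and $x\mapsto x-\eta\nabla f(x)$ is non-expansive for $0\le\eta\le2/\beta$.*

*Proof.* Smoothness gives $0\le f(x-\nabla f(x)/\beta)\le f(x)-\|\nabla f(x)\|^2/(2\beta)$, which is the first claim. Apply it to $x\mapsto f(x)-f(y)-\langle\nabla f(y),x-y\rangle$, exchange $x$ and $y$, and add. With $u=\nabla f(x)-\nabla f(y)$, this gives $\|u\|^2\le\beta\langle u,x-y\rangle$. Hence $\|x-y-\eta u\|^2\le\|x-y\|^2-\eta(2/\beta-\eta)\|u\|^2$. ∎

For $1\le r\le\infty$, define

$$|\mathbf x|_r=\Big(\frac1m\sum_j\|x_j\|^r\Big)^{1/r},\qquad c_r=\max_k|We_k|_r,$$

where $|\mathbf x|_\infty=\max_j\|x_j\|$ and $We_k$ is the $k$-th column of $W$.

**Lemma 2.** *We have $|W\mathbf x|_r\le|\mathbf x|_r$, and*

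$$c_1=\frac1m,\qquad c_2\le\kappa,\qquad c_\infty\le\frac{1+(m-1)\lambda}m.$$

*If the graph is incomplete, then $\kappa\le\lambda$.*

*Proof.* The first inequality and the value of $c_1$ follow from double stochasticity and Jensen's inequality. The vector $u_k=e_k-\mathbf 1/m$ has $\|u_k\|^2=1-1/m$, so

$$\|We_k\|^2=\tfrac1m+\|(W-\Pi)u_k\|^2\le m\kappa^2,\qquad \big|W_{jk}-\tfrac1m\big|=|u_j^\top(W-\Pi)u_k|\le\lambda\big(1-\tfrac1m\big).$$

These bound $c_2$ and $c_\infty$. If some $W_{jk}=0$, then $1\le(m-1)\lambda$, and so $m^2\kappa^2\le m(m-1)\lambda^2$. ∎

### B. Proof of Theorem 1

We may assume $\Sigma<\infty$.

**Step 1: delete the sample.** Let $H_t$ be the map $G_t$ with the loss at position $(K,I)$ replaced by zero, keeping the divisor $b$. Define $\mathbf v^1=\mathbf w^1$ and $\mathbf v^{t+1}=WH_t(\mathbf v^t)$. Each block of $H_t$ is a gradient step on a non-negative convex $\beta$-smooth function. By Lemmas 1 and 2, $WH_t$ is non-expansive in $|\cdot|_r$.

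Let $a_t$ be the fraction of worker $K$'s indices at time $t$ that equal $I$, and let $g_t=\nabla\ell(w_K^t;Z_{KI})$. The state $G_t(\mathbf w^t)-H_t(\mathbf w^t)$ equals $-\eta_ta_tg_t$ in block $K$ and vanishes elsewhere. The triangle inequality therefore gives

$$|\mathbf w^{t+1}-\mathbf v^{t+1}|_r\le|\mathbf w^t-\mathbf v^t|_r+c_r\eta_ta_t\|g_t\|.$$

Summing over $t$,

$$|\mathbf w^{T+1}-\mathbf v^{T+1}|_r\le c_r\sum_{t=1}^T\eta_ta_t\|g_t\|.\tag{2}$$

**Step 2: take moments.** Given $S$, $K$, $I$ and the earlier minibatches, $g_t$ is fixed and $ba_t\sim\mathrm{Binomial}(b,1/n)$. So $a_t$ is independent of $g_t$, with $\mathbb Ea_t=1/n$ and $\mathbb Ea_t^2=\nu$. Since $(K,I)$ is uniform, Lemma 1 gives $\mathbb E\|g_t\|^2\le2\beta R_t^{\rm loc}$.

Let $q\in\{1,2\}$ and $X=w_J^{T+1}-v_J^{T+1}$. Averaging over $J$ gives $\mathbb E\|X\|^q=\mathbb E|\mathbf w^{T+1}-\mathbf v^{T+1}|_q^q$. By (2) with $r=q$ and the triangle inequality in $L^q$,

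$$\|X\|_{L^q}\le c_q\sum_{t=1}^T\eta_t\|a_t\|_{L^q}\|g_t\|_{L^q}\le c_q\|a_1\|_{L^q}\sqrt{2\beta}\,\Sigma.\tag{3}$$

**Step 3: insert the replacement.** Let $\tilde X=\tilde w_J^{T+1}-v_J^{T+1}$, so that $\delta_J=X-\tilde X$. Condition on $(J,K,I)$, all minibatch indices and the samples at positions other than $(K,I)$. Then $\mathbf v^{T+1}$ is fixed, and $X$ and $\tilde X$ are the same function of $Z_{KI}$ and $\tilde Z_{KI}$ respectively. They are thus conditionally i.i.d., and

$$\epsilon_q^q=\mathbb E\|X-\tilde X\|^q\le2\,\mathbb E\|X\|^q.\tag{4}$$

For $q=1$ this is the triangle inequality. For $q=2$, expand the square and note that the conditional mean of $\langle X,\tilde X\rangle$ is a squared norm, as in the usual proof of the Efron–Stein inequality.

With $c_1=1/m$ and $c_2\le\kappa$, inequalities (3) and (4) give

$$\epsilon_1\le\frac{2\sqrt{2\beta}}{mn}\Sigma,\qquad\epsilon_2^2\le4\beta\kappa^2\nu\,\Sigma^2.$$

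Since $\sum_{s\ge0}(1+p)^{-s}=1+1/p$, Cauchy–Schwarz gives

$$\Sigma^2\le\Big(1+\frac1p\Big)\sum_{t=1}^T(1+p)^{T-t}\eta_t^2R_t^{\rm loc},\tag{5}$$

which completes (1). This implies (B) when $\kappa^2\le2\lambda^2$, that is, when $\lambda^2\ge1/(2m^2-m+1)$. On an incomplete graph $\kappa\le\lambda$, which gives the constant $4$. ∎

### C. Proof of Proposition 1

Let $W_\lambda=\lambda\,\mathrm{Id}+(1-\lambda)\Pi$. This is a mixing matrix with parameter $\lambda$, and each of its columns has squared Euclidean norm $m\kappa^2$.

**Parts 1 and 2.** Take $\ell(w;z)=(w-z)^2/2$ on $\mathbb R$, with $z$ uniform on $\{-1,1\}$. Let $w^1=0$ and $\beta=\eta_1=T=1$. Both training errors equal $1/2$, and

$$\delta_j=W_{jK}\,a_1\,(Z_{KI}-\tilde Z_{KI}).$$

The three factors are independent. The last has first absolute moment $1$ and second moment $2$.

For $W=W_\lambda$ we obtain $\epsilon_2^2=2\kappa^2\nu=4\beta\kappa^2\nu\Sigma^2$. The right side of (B) is $4(1+1/p)\lambda^2\nu$, which is smaller for large $p$ if $\kappa^2>2\lambda^2$. When $\lambda=0$, all $\delta_j$ coincide. The three stability measures are then equal and positive, while the right side of (B) is zero.

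For any $W$, we have $\epsilon_1^{\rm own}=\operatorname{tr}W/(mn)$, while the right side of (A) is $2/(mn)$.

**Part 3.** Take $\ell(w;z)=zw^2/2$, with $z$ uniform on $\{0,1\}$. Let $\beta=b=w^1=1$, $\eta_t=2$, $T=3$ and $m=n=10^4$. First let $W=\mathrm{Id}$. Each step then multiplies a worker's model by the sign $1-2z$ of the sample it draws.

If $Z_{KI}\ne\tilde Z_{KI}$ and worker $K$ draws $I$ exactly once, then $|\bar\delta|=2/m$. This event has probability $\frac12\cdot\frac3n(1-\frac1n)^2$, so

$$mn\,\epsilon_1^{\rm avg}\ge3(1-1/n)^2>2.99.$$

On the other hand, $R_1^{\rm avg}=1/4$. At times $t=2$ and $t=3$, the workers' models are i.i.d. signs with means $0$ and $1/n$ respectively. At both times,

$$R_t^{\rm avg}\le\tfrac12\mathbb E(\bar w^t)^2\le\tfrac12\big(1/m+1/n^2\big).$$

Hence $mn$ times the right side of (A) is at most

$$2\sqrt2+8\sqrt{1/m+1/n^2}<2.91.$$

The probability space is finite, so both sides of (A) are continuous in $W$. The violation therefore persists for $W_\lambda$ with $\lambda<1$ sufficiently close to $1$. ∎

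### D. Proofs of the Extensions

**Proof of Proposition 2.** Assume $\Sigma<\infty$. We have $\|\bar x\|\le|\mathbf x|_1$ and $\|x_K\|\le|\mathbf x|_\infty$. Repeat Steps 2 and 3 with $X=\bar w^{T+1}-\bar v^{T+1}$ and $r=1$, or with $X=w_K^{T+1}-v_K^{T+1}$ and $r=\infty$. Lemma 2 supplies the constants, and (5) gives the claim about (B). If $\lambda\ge3/m$, then $c^\ast\le1/m+\lambda\le4\lambda/3<\sqrt2\lambda$. ∎

**Proof of Proposition 3.** We use the standard one-step inequality for gradient descent, with $\bar w^t$ as the comparison point. Let $D_t=\frac1m\sum_j\|w_j^t-\bar w^t\|^2$. The mean minimizes the sum of squared distances, and $W$ is non-expansive and fixes constant states. Hence

$$D_{t+1}\le\frac1m\sum_j\|w_j^{t+1}-\bar w^t\|^2\le\frac1m\sum_j\|w_j^t-\bar w^t-\eta_t\nabla f_{t,j}(w_j^t)\|^2.$$

Expand the square, and use convexity, Lemma 1 and $2\beta\eta_t\le1$. This gives

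$$D_{t+1}+\frac{\eta_t}m\sum_jf_{t,j}(w_j^t)\le D_t+\frac{2\eta_t}m\sum_jf_{t,j}(\bar w^t).$$

Sum over $t\le s$, use $D_1=0$ and $D_{s+1}\ge0$, and take expectations. The indices at time $t$ are independent of $(S,\mathbf w^t)$, so

$$\sum_{t\le s}\eta_tR_t^{\rm loc}\le2\sum_{t\le s}\eta_tR_t^{\rm avg}\qquad(s\le T).\tag{6}$$

Put $\theta_s=\eta_s(1+p)^{T-s}$ for $s\le T$, and $\theta_{T+1}=0$. Multiplying (6) by $\theta_s-\theta_{s+1}>0$ and summing over $s$ yields

$$\sum_{t=1}^T\eta_t^2(1+p)^{T-t}R_t^{\rm loc}\le2\sum_{t=1}^T\eta_t^2(1+p)^{T-t}R_t^{\rm avg}.$$

Substitute this into (1) and use $\kappa\le\lambda$. ∎

**Proof of Proposition 4.** Assume $\Sigma<\infty$. Let $Y=\sum_t\eta_ta_t\|g_t\|$. By (2) and (4), $\epsilon_2\le\sqrt2\,\kappa\|Y\|_{L^2}$. Following Lei, Sun, and Liu (2023), write

$$Y=\frac1n\sum_t\eta_t\|g_t\|+\sum_t\eta_t\Big(a_t-\frac1n\Big)\|g_t\|.$$

The first term has $L^2$ norm at most $\sqrt{2\beta}\,\Sigma/n$. By the conditioning in Step 2, the second is a sum of martingale differences. Since $\operatorname{Var}(a_t)\le1/(nb)$, its second moment is at most $\frac{2\beta}{nb}\sum_t\eta_t^2R_t^{\rm loc}$. The triangle inequality in $L^2$ completes the proof. ∎
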